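# Exceptional Perturbations for Linear Convergence of Progressive Decoupling in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The progressive decoupling algorithm is known to converge linearly on a convex linkage problem for almost all solvable perturbations by tilt and translation. The question here is what the exceptions can be, when minimization is exact and the proximal metric is fixed. For every linkage subspace and every singular probability distribution of perturbations, there is a differentiable convex objective for which linear convergence almost surely fails, from almost every starting point. Absolute continuity is thus exactly what the generic guarantee requires. When the linkage subspace or its complement is the whole space, the exceptional sets are precisely the negligible $G_\delta$ sets. In the other direction, outside a set of zero Hausdorff measure in codimension $\gamma$, solvable problems need only $O(\varepsilon^{-\gamma})$ iterations to reach residual $\varepsilon$. This trade-off is sharp for $0<\gamma<2$ and every nonzero proper linkage subspace.

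**Keywords:** *convex optimization, linkage problems, progressive decoupling, generic linear convergence, metric subregularity, singular measures, Hausdorff dimension.*

## 1 Introduction

A guarantee for almost all problems in a family leaves open how thin the set of the others must be. The family studied here consists of the linkage problems

$$(\mathrm P_v)\qquad \text{minimize }\ \varphi(z+\zeta)-\langle\omega,z\rangle\ \text{ subject to }\ z\in S.$$

Here $S$ is a subspace of a Euclidean space $H$ of dimension $n\ge1$, and $\varphi$ is closed, proper and convex. The parameter $v=\omega+\zeta\in H$ combines a tilt $\omega\in S$ with a translation $\zeta\in S^\perp$. A *solution pair* for $(\mathrm P_v)$ is a pair $(z,w)$ with

$$z\in S,\qquad w\in S^\perp,\qquad \omega+w\in\partial\varphi(z+\zeta).\tag{1.1}$$

The problem is *solvable* if such a pair exists. Let $P$ and $P^\perp$ be the projections onto $S$ and $S^\perp$. Let $J$ be a positive-definite self-adjoint mapping that preserves both subspaces.

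**Progressive Decoupling Algorithm PDA** (from [18], with exact steps and a fixed metric). *From $z^0\in S$ and $w^0\in S^\perp$, iterate*

$$\begin{aligned}&(\mathrm a)\ \ \widehat z^{k+1}=\operatorname*{argmin}_{z\in H}\big\{\varphi(z+\zeta)-\langle\omega+w^k,z\rangle+\tfrac12\|z-z^k\|_J^2\big\},\\ &(\mathrm b)\ \ z^{k+1}=P\widehat z^{k+1},\qquad w^{k+1}=w^k-JP^\perp\widehat z^{k+1}.\end{aligned}$$

Rockafellar [18, Theorem 3.2], building on [17], proved a generic guarantee for this algorithm. If the solution pairs for $v=0$ form a nonempty bounded set, then for almost every small $v$ the solution pair is unique, metric subregularity holds, and the convergence is Q-linear. (The subspaces for $\zeta$ and $\omega$ are interchanged in [18, (3.3)]. They are assigned here so that the perturbations change the problem.)

Is "almost every" the right notion of rarity? Much more is true for semi-algebraic objectives, where the exceptions lie in a set of lower dimension; see Drusvyatskiy, Ioffe and Lewis [8]. Even without such structure, almost-everywhere theorems can sometimes be improved. Preiss [16] found a negligible set in the plane that contains a point of differentiability of every real-valued Lipschitz function. One might therefore hope that drawing $v$ from a suitable curved surface or fractal would secure linear convergence for all convex $\varphi$.

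This question doesn't seem to have been taken up. Recent work extends progressive decoupling to semidefinite and asymmetric proximal terms [12], [5]. Subregularity is known to be necessary for a contraction rate that holds uniformly near a solution [13], [10]. That doesn't say where subregularity can fail, or whether individual runs are then slow. The closest precedents are in real analysis. In one variable, Zahorski [20] realized every negligible $G_\delta$ set as the set where a derivative is infinite. De Philippis and Rindler [7], using work of Alberti and Marchese [3], proved that Rademacher's theorem holds only for absolutely continuous measures.

The latter result doesn't settle our question. A solution mapping that is Lipschitz continuous gives linear convergence whether or not it is differentiable. We need unbounded difference quotients, and we need them within the gradients of convex-concave functions.

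Section 2 shows that large Hessians of such functions slow the algorithm down in a way that survives further approximation. Section 3 proves that, whatever $S$ is, no singular distribution of perturbations protects all convex problems. Section 4 identifies the exceptional sets completely when $S=H$ or $S=\{0\}$, and realizes the corresponding cylinders for other $S$. Section 5 shows that slower convergence is confined to thinner sets, and determines the trade-off.

## 2 Formulation details and a criterion for slow convergence

Multiplying $z$ and $\zeta$ by $J^{1/2}$, and $w$ and $\omega$ by $J^{-1/2}$, reduces PDA to the case $J=I$. This linear change affects none of the assertions below, so we take $J=I$. Lebesgue measure is written vol. Matrices carry the Frobenius norm.

Let $F(v)$ be the set of sums $u=z+w$ over the solution pairs for $(\mathrm P_v)$. Then $T=F^{-1}$ is the partial inverse of $\partial\varphi$, so both mappings are maximal monotone [19]. With $u^k=z^k+w^k$, the optimality condition in (a) combines with (b) to give

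$$u^k\in F(y^k),\qquad\text{where }\ y^k=v+u^{k-1}-u^k.\tag{2.1}$$

Equivalently, $u^k=G_v(u^{k-1})$ for the nonexpansive mapping $G_v(u)=(I+T)^{-1}(u+v)$. The *residuals*

$$r_k=\|u^k-u^{k-1}\|=\|y^k-v\|=\|\widehat z^k-z^{k-1}\|$$

are nonincreasing. If $F(v)\neq\emptyset$, then $u^k$ converges to some $\bar u\in F(v)$ [18, Theorem 2.3]. The convergence is *R-linear* if $\|u^k-\bar u\|=O(b^k)$ for some $b<1$. This is weaker than Q-linear convergence.

**Definition 2.1** (regular and exceptional perturbations). *A point $v\in\operatorname{int}\operatorname{dom}F$ is regular if there are $u\in H$, $a>0$ and $\rho>0$ such that*

$$\|u'-u\|\le a\|v'-v\|\quad\text{whenever }u'\in F(v'),\ \|v'-v\|<\rho.\tag{2.2}$$

*The other points of $\operatorname{int}\operatorname{dom}F$ form the exceptional set $E(\varphi)$.*

For a single-valued mapping, (2.2) is *calmness* at $v$. In general, $F$ has closed graph and is locally bounded in the interior of its domain. So (2.2) says that $F(v)=\{u\}$ and $T$ is metrically subregular at $u$ for $v$. This is the conclusion of [18, Theorem 3.2], and it gives Q-linear convergence from every start by [18, Theorem 2.5].

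**Proposition 2.2** (necessary properties). *The set $E(\varphi)$ is a negligible $G_\delta$ set.*

**Proof.** By Mignot's theorem [15], a maximal monotone mapping is single-valued and differentiable at almost every interior point of its domain. Such points are regular. For each integer $j$, the points satisfying (2.2) with $a=j$ and $\rho=1/j$ form a relatively closed subset of $\operatorname{int}\operatorname{dom}F$, by local boundedness. The regular points are the union of these sets. □

Our examples will be built through their solution mappings. Let $R=P-P^\perp$, and let

$$\mathcal P=\{\,p\in\mathcal C^1(H)\mid R\nabla p-I\ \text{is monotone}\,\}.$$

For a symmetric matrix $X$, the symmetric part of $RX$ is

$$A(X)=PXP-P^\perp XP^\perp.\tag{2.3}$$

A $\mathcal C^2$ function $p$ thus belongs to $\mathcal P$ exactly when $A(\nabla^2p)\succeq I$ everywhere.

**Proposition 2.3** (problems with a given solution mapping). *For each $p\in\mathcal P$ there is a finite, differentiable, convex $\varphi$ with $F=R\nabla p$. Every $(\mathrm P_v)$ then has a unique solution pair, and $G_v$ is a bijection whose inverse is Lipschitz continuous with constant 2.*

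**Proof.** The function $p$ is strongly convex along $S$ and concave along $S^\perp$. Hence

$$\varphi(z+\zeta)=\max_{\omega\in S}\{\langle\omega,z\rangle-p(\omega+\zeta)\}\qquad(z\in S,\ \zeta\in S^\perp)$$

is finite and convex. Condition (1.1) says that $(z,\zeta)$ maximizes $\langle\omega,z'\rangle+\langle w,\zeta'\rangle-\varphi(z'+\zeta')$. Maximizing first in $z'$ leaves $\langle w,\zeta'\rangle+p(\omega+\zeta')$. So (1.1) means that $z=P\nabla p(v)$ and $w=-P^\perp\nabla p(v)$.

These equations determine $\omega$ and $w$ uniquely from $z$ and $\zeta$, so $\varphi$ is differentiable. Because $F-I$ is monotone, $T$ is everywhere defined and nonexpansive. Finally, $G_v^{-1}=I+T-v$. □

For $p\in\mathcal P$ and an integer $m\ge1$, define

$$\mathcal L_m(p,v)=\Big\{u^0\ \Big|\ r_k\le\Big(\frac m{m+1}\Big)^k\ \text{for all }k\ge m\Big\}.$$

These closed sets increase with $m$, and their union contains every start from which convergence is R-linear. Consequently,

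$$\operatorname{vol}\mathcal L_m(p,v)\le\tfrac1m\ \text{ for all large }m\ \Longrightarrow\ \text{R-linear convergence fails from almost every start.}\tag{2.4}$$

**Proposition 2.4** (persistent effect of a large Hessian). *Let $p\in\mathcal P$ be $\mathcal C^2$ near $\bar v$ with $\|\nabla^2p(\bar v)\|\ge2nm$, and let $\rho>0$. There is $\eta>0$ such that $\operatorname{vol}\mathcal L_m(p',v)\le1/m$ whenever $\|v-\bar v\|\le\eta$ and $p'\in\mathcal P$ satisfies $\|\nabla p'-\nabla p\|\le\eta$ on the closed $\rho$-ball around $\bar v$.*

**Proof.** Put $b=m/(m+1)$, $F=R\nabla p$ and $\bar u=F(\bar v)$. Write $M=\nabla F(\bar v)$ as $M_0+M_1$, with $M_0$ symmetric positive-definite and $M_1$ skew. If $s$ is the spectral radius of $M$, then

$$\|M_0\|\le\operatorname{tr}M\le ns,\qquad \|M_1\|^2=\|M_0\|^2-\operatorname{tr}(M^2)\le2n^2s^2.$$

Thus $\|M\|<2ns$, so $s>m$. The Jacobian $D=(I+M^{-1})^{-1}$ of $G_{\bar v}$ at $\bar u$ therefore has an eigenvalue of modulus at least $s/(1+s)>b$.

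We first check that the starts whose orbits under $G_{\bar v}$ approach $\bar u$ at rate $O(b^k)$ form a negligible set. Take $\beta>b$ below the spectral radius of $D$ and different from the moduli of its eigenvalues. Split $H=H_+\oplus H_-$ according to moduli above and below $\beta$, using norms adapted to that splitting.

On a small ball around $\bar u$, the mapping $G_{\bar v}-D$ has small Lipschitz constant. Suppose two orbits stay in that ball and their difference $\Delta$ satisfies $\|\Delta_+\|\ge\|\Delta_-\|$ initially. The inequality then persists, and $\|\Delta_+\|$ is multiplied by at least $\beta$ in each step. If both orbits converge at rate $O(b^k)$, they must coincide. The starts of all such orbits staying in the ball thus lie on a Lipschitz graph over a subset of the proper subspace $H_-$. The remaining starts in question lie in images of that graph under the Lipschitz mappings $G_{\bar v}^{-k}$. All these sets are negligible.

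Now fix $k_0\ge m$ with $b^{k_0}\le\rho/2$. For $0\le\eta\le\rho/2$, let $X_\eta$ consist of the points $u$ for which there are $v$ and $(y^k)_{k\ge k_0}$ with

$$\begin{gathered}\|v-\bar v\|\le\eta,\qquad \|u-F(y^{k_0})\|\le\eta,\qquad\|y^k-v\|\le b^k,\\ \|F(y^{k+1})+y^{k+1}-F(y^k)-v\|\le2\eta.\end{gathered}$$

A diagonal argument shows that these sets are compact and decrease to $X_0$ as $\eta\downarrow0$. By what was just proved, $X_0$ is negligible. Choose $\eta>0$ with $2^{nk_0}\operatorname{vol}X_\eta\le1/m$.

For $p'$ and $v$ as in the statement, (2.1) shows that every orbit starting in $\mathcal L_m(p',v)$ has $u^{k_0}\in X_\eta$. The Lipschitz bound in Proposition 2.3 then gives $\operatorname{vol}\mathcal L_m(p',v)\le2^{nk_0}\operatorname{vol}X_\eta$. □

## 3 Failure under every singular distribution

Let $\mu$ be a Borel probability measure on $H$ that is singular with respect to vol. We want to make $\nabla^2p$ large on a set of nearly full $\mu$-measure, while changing $\nabla p$ very little and staying in $\mathcal P$.

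The linkage creates an obstacle. Let $S$ and $S^\perp$ be the axes of a plane, and let $\mu$ be uniform on a diagonal segment. Along the diagonal, $\operatorname{tr}A(\nabla^2p)$ is the derivative of $\langle F(t,t),(1,1)\rangle$. Its integral is therefore controlled by the size of $F$, and so are the pure second derivatives. Only the mixed derivative can be large on most of the segment, and it has to oscillate in sign.

That pure second derivatives don't bound the mixed one in the supremum norm is classical; see de Leeuw and Mirkil [6]. We have to produce this effect on an arbitrary singular measure. The tool is the following theorem of De Philippis and Rindler [7, Theorem 1.1].

*Let a vector-valued Radon measure $\mathbf m$ satisfy $\sum_{|\alpha|\le2}C_\alpha\partial^\alpha\mathbf m=0$ in the sense of distributions, with constant matrices $C_\alpha$. At almost every point $x$ for the singular part of $|\mathbf m|$, there is a unit vector $\xi$ such that $\frac{d\mathbf m}{d|\mathbf m|}(x)$ lies in the kernel of $\sum_{|\alpha|=2}\xi^\alpha C_\alpha$.*

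The way it is combined with duality below follows the approach to closability of differential operators in Alberti, Bate and Marchese [2].

Let $\mathcal K$ be the set of symmetric matrix fields that are limits in $L^2(\mu)$ of $\nabla^2h_i$, where

$$h_i\in\mathcal C_c^\infty(H),\qquad \sup\|\nabla^2h_i\|\le1,\qquad\|h_i\|_{\mathcal C^1}\to0.\tag{3.1}$$

This set is closed and convex. By Mazur's lemma it also contains the weak limits of such sequences. For $\chi\in\mathcal C_c^\infty(H)$ we have

$$\nabla^2(\chi h_i)-\chi\nabla^2h_i\to0\quad\text{uniformly}.\tag{3.2}$$

Hence $\mathcal K$ is stable under multiplication by such $\chi$ with $|\chi|\le1$. By approximation, it is stable under multiplication by all Borel functions bounded by 1.

**Proposition 3.1** (a direction of free curvature). *For each $\delta>0$ there are a constant $C$, a Borel set $B$ with $\mu(B)>1-\delta$, and a Borel field $\nu$ of unit vectors on $B$, such that $1_B\,\nu\otimes\nu\in C\mathcal K$.*

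**Proof.** Take a dense sequence $N_1,N_2,\dots$ in $\mathcal K$, and let $\mathcal N(x)$ be the span of the matrices $N_j(x)$. Every field in $\mathcal K$ lies in $\mathcal N(x)$ for $\mu$-almost every $x$. Fix an orthonormal basis of the symmetric matrices. Let $\sigma_1(x),\dots,\sigma_d(x)$ be the projections of its elements onto $\mathcal N(x)^\perp$. These are bounded Borel fields.

For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $l$ and all $h\in\mathcal C_c^\infty(H)$,

$$\Big|\int\langle\sigma_l,\nabla^2h\rangle\,d\mu\Big|\le\varepsilon\sup\|\nabla^2h\|+C_\varepsilon\|h\|_{\mathcal C^1}.\tag{3.3}$$

Otherwise, normalizing would give a sequence as in (3.1) along which one of these integrals is at least $\varepsilon$. A weak cluster point of the Hessians would belong to $\mathcal K$ without being orthogonal to $\sigma_l$.

By (3.3) and the Hahn–Banach and Riesz theorems, there are finite measures $\tau_l,\alpha_l,\beta_l$, with symmetric matrix, vector and scalar values respectively, such that $|\tau_l|(H)\le\varepsilon$ and

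$$\operatorname{div}\operatorname{div}(\sigma_l\mu-\tau_l)+\operatorname{div}\alpha_l+\beta_l=0.$$

Apply the quoted theorem to $\mathbf m=(\sigma_l\mu-\tau_l,\alpha_l,\beta_l)_{l\le d}$. Since $\mu$ is singular, $\|d\mathbf m/d\mu\|\,\mu$ is dominated by the singular part of $|\mathbf m|$. So for $\mu$-almost every $x$ there is a unit vector $\xi$ with

$$\Big\langle\sigma_l(x)-\frac{d\tau_l}{d\mu}(x),\ \xi\otimes\xi\Big\rangle=0\quad\text{for all }l.$$

Where $d\mathbf m/d\mu$ vanishes, any $\xi$ will do. It follows that

$$\int\min_{\|\xi\|=1}\operatorname{dist}\big(\xi\otimes\xi,\mathcal N(x)\big)\,d\mu(x)\le\sum_l|\tau_l|(H)\le d\,\varepsilon.$$

As $\varepsilon$ is arbitrary, measurable selection gives a unit field $\nu$ with $\nu\otimes\nu\in\mathcal N(x)$ almost everywhere.

Let $B_q$ be the set where $\nu\otimes\nu$ is a combination of $N_1(x),\dots,N_q(x)$ whose coefficient vector has Euclidean norm at most $q$. The coefficients of least norm are Borel functions, so $1_{B_q}\nu\otimes\nu\in q^2\mathcal K$. Since $\mu(B_q)\to1$, the proof is finished. □

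**Proposition 3.2** (large Hessians at small cost in monotonicity). *For any $\delta>0$ and $L>0$ there are $h\in\mathcal C_c^\infty(H)$ and a compact set of $\mu$-measure above $1-\delta$ such that $\|\nabla^2h\|\ge L$ on that set, while*

$$\|h\|_{\mathcal C^1}\le\delta,\qquad A(\nabla^2h)\succeq-\delta I\ \text{ on }H.$$

**Proof.** Apply Proposition 3.1 with $\delta/2$, and define on $B$

$$N=\begin{cases}\nu\otimes\nu&\text{if }\nu\in S,\\ -\nu\otimes\nu&\text{if }\nu\in S^\perp,\\ \nu\otimes\nu-R\nu\otimes R\nu&\text{otherwise.}\end{cases}$$

Always $N\ne0$. In the first two cases, called *aligned*, $A(N)\succeq0$. In the third, called *oblique*, $A(N)=0$.

By Lusin's theorem, $B$ contains disjoint compact sets, one for each case, with $\nu$ continuous on them and total measure above $1-\delta/2$. They can be treated separately in disjoint neighborhoods. So let $K$ be one of them. We construct $h$ supported in a given neighborhood of $K$, with an arbitrarily small loss of measure from $K$.

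*One step.* Let $K'\subset K$ be compact, let $U\supset K'$ be open, and let $\tau>0$. We claim that there are $f\in\mathcal C_c^\infty(U)$, a compact $K''\subset K'$, and a Borel function $c:K''\to\{-1,1\}$, with $c\equiv1$ in the aligned cases, such that

$$\begin{gathered}\|f\|_{\mathcal C^1}\le\tau,\qquad \sup\|\nabla^2f\|\le C+2,\qquad\mu(K'\setminus K'')\le\tau,\\ \|\nabla^2f-cN\|<\tau\ \text{ on }K''.\end{gathered}\tag{3.4}$$

In the aligned cases, $1_{K'}N\in C\mathcal K$. Multiply its approximating functions by a cutoff in $\mathcal C_c^\infty(U)$ equal to 1 near $K'$. Then (3.2) and convergence in measure give (3.4).

In the oblique case, choose finitely many disjoint compact subsets of $K'$ carrying nearly all its measure, with $\nu$ close to a constant unit vector $\nu_l$ on the $l$th. Take cutoffs $\chi_l\in\mathcal C_c^\infty(U)$ with values in $[0,1]$ and disjoint supports, equal to 1 near these subsets. Let $\theta$ be smooth and 1-periodic, with $|\theta''|\le1$ and with $|\theta''|=1$ on all but a small part of a period. Put

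$$g(x)=t^{-2}\sum_l\chi_l(x)\,\theta\big(t\langle R\nu_l,x\rangle+s\big).$$

For large $t$, uniformly in $s$, the norm $\|g\|_{\mathcal C^1}$ is small and $\|\nabla^2g\|\le3/2$. On the $l$th subset,

$$\nabla^2g=c\,R\nu_l\otimes R\nu_l,\qquad\text{where }c(x)=\theta''\big(t\langle R\nu_l,x\rangle+s\big).$$

By averaging over $s\in[0,1]$, we can fix $s$ so that $|c|=1$ on these subsets except for a part of small $\mu$-measure.

The field $c\,\nu\otimes\nu$, extended by zero, belongs to $C\mathcal K$. As in the aligned cases, it is approximated in measure on $K'$ by $\nabla^2g'$, where $g'\in\mathcal C_c^\infty(U)$ is small in $\mathcal C^1$ and $\|\nabla^2g'\|\le C+1/2$. With all tolerances small enough, $f=g'-g$ satisfies (3.4).

*Accumulation.* Perform $q$ steps with $\tau=q^{-2}$. Start from $K_0=K$ and its given neighborhood $U_1$. Step $i$ produces $f_i,K_i,c_i$ from $K_{i-1}$ and $U_i$. Let $U_{i+1}$ be the part of $U_i$ where

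$$A(\nabla^2f_i)\succ-\tau I\quad\text{(aligned cases)},\qquad\|A(\nabla^2f_i)\|<\tau\quad\text{(oblique case)}.$$

This is an open neighborhood of $K_i$, by (3.4).

Let $f=\sum_i\epsilon_if_i$, where all $\epsilon_i=1$ in the aligned cases, and the $\epsilon_i=\pm1$ are still to be chosen in the oblique case. Given $x\in U_1$, take the last $i\le q$ with $x\in U_i$. The earlier terms each contribute at least $-\tau I$ to $A(\nabla^2f(x))$. The $i$th contributes at least $-(C+2)I$, and the later ones vanish. Hence, whatever $q$ is,

$$A(\nabla^2f)\succeq-(C+3)I\quad\text{on }H.\tag{3.5}$$

Moreover $\|f\|_{\mathcal C^1}\le1/q$ and $\mu(K\setminus K_q)\le1/q$, and on $K_q$,

$$\|\nabla^2f\|\ge\Big|\sum_i\epsilon_ic_i\Big|\min_K\|N\|-\frac1q.$$

In the aligned cases the sum equals $q$. In the oblique case, take independent uniform signs. At each $x\in K_q$ the sum is then distributed as a simple random walk after $q$ steps. Its absolute value is at most $q^{1/4}$ with a probability that doesn't depend on $x$ and tends to 0. By Fubini's theorem, some choice of signs makes it exceed $q^{1/4}$ outside a subset of $K_q$ whose measure tends to 0.

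For large $q$, the function $h=\delta f/(C+3)$ therefore does what is required. □

**Theorem 3.3** (absolute continuity is necessary). *Let $S$ be any subspace of $H$, and let $\mu$ be any singular Borel probability measure on $H$. There is a finite, differentiable, convex $\varphi$ such that every $(\mathrm P_v)$ has a unique solution pair but, for $\mu$-almost every $v$, PDA fails to converge R-linearly from almost every start. It can also be arranged that the failure occurs, for $\mu$-almost every $v$, from one start specified in advance.*

*Consequently, a Borel probability measure vanishes on $E(\varphi)$ for all closed proper convex $\varphi$ if and only if it is absolutely continuous.*

**Proof.** Start from $p_0(v)=\langle v,Rv\rangle$, for which $A(\nabla^2p_0)=2I$. Suppose a smooth $p_{m-1}$ with bounded Hessian has been chosen, along with $\eta_1,\dots,\eta_{m-1}>0$. Apply Proposition 3.2 with

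$$\delta=2^{-m}\min\{1,\eta_1,\dots,\eta_{m-1}\},\qquad L=2nm+\sup\|\nabla^2p_{m-1}\|,$$

and add the resulting function to $p_{m-1}$ to get $p_m$. The losses in monotonicity sum to less than 1, so $p_m\in\mathcal P$. Also $\|\nabla^2p_m\|\ge2nm$ on a compact set $K_m$ with $\mu(K_m)>1-2^{-m}$.

Proposition 2.4 and a finite covering of $K_m$ give $\eta_m>0$ such that

$$\operatorname{vol}\mathcal L_m(p',v)\le1/m\quad\text{if }\ v\in K_m,\ \ p'\in\mathcal P,\ \ \sup\|\nabla p'-\nabla p_m\|\le\eta_m.$$

The functions $p_m$ and their gradients converge uniformly. The limit $p$ belongs to $\mathcal P$ and has $\sup\|\nabla p-\nabla p_m\|\le\eta_m$ for every $m$. By the Borel–Cantelli lemma, $\mu$-almost every $v$ lies in $K_m$ for all large $m$. Proposition 2.3 and (2.4) now give the first assertion.

By Fubini's theorem, some single start fails for $\mu$-almost every $v$. Adding a linear function to $p$ translates $F$ and all orbits, so this start can be moved to any specified point.

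Finally, an absolutely continuous measure vanishes on $E(\varphi)$ by Proposition 2.2. For any other measure, apply the first assertion to its normalized singular part. □

## 4 Prescribing the exceptional set

When $S=H$, the functions in $\mathcal P$ are convex, and no oscillation is needed. Control can then be kept at every point.

Two known devices will be combined. The first is the use of a Monge–Ampère equation to put large curvature on a small set, familiar from Aleksandrov's maximum principle. We use it through McCann's theorem [14]: an absolutely continuous probability measure can be pushed forward to any other probability measure by the gradient of a convex function. The second is an envelope of paraboloids, of the kind used by Lasry and Lions [11].

We also need an elementary test. A continuous mapping $\Gamma$ on $H$ has $\Gamma+\delta I$ monotone if, at every $x$,

$$\liminf_{y\to x}\frac{\langle\Gamma(y)-\Gamma(x),y-x\rangle}{\|y-x\|^2}\ge-\delta.\tag{4.1}$$

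This follows by taking Dini derivatives along lines.

**Proposition 4.1** (finite but large curvature on a negligible set). *Let $E$ be negligible, $U\supset E$ open, $\eta:U\to(0,\infty)$ continuous, and $\delta,L>0$. There are $h\in\mathcal C^1(H)$ and an open set $U'$ with $E\subset U'\subset U$ such that:*

*(a) $h$ and $\nabla h$ vanish outside $U$, while on $U$,*
$$|h|+\|\nabla h\|\le\min\{\eta,\ \delta,\ \delta\operatorname{dist}(\cdot,H\setminus U)\};$$

*(b) $\nabla h$ is calm at every point, and $\nabla h+\delta I$ is monotone;*

*(c) $h$ is $\mathcal C^\infty$ on $U'$, and its Laplacian there satisfies $\Delta h\ge L$.*

**Proof.** *Infinite curvature.* Choose nonempty open sets $O_j\supset E$ with $\operatorname{vol}O_j\le2^{-j}$, and let $f=\sum_j1_{O_j}$. Take a convex function whose gradient pushes the normalization of $f\,d\mathrm{vol}$ to the uniform distribution on the unit ball. Let $g$ be the supremum of its affine minorants with slopes in that ball. Then $g$ is finite, convex and 1-Lipschitz. The transport is a selection of $\partial g$, almost everywhere for $f\,d\mathrm{vol}$.

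No quadratic function can touch $g$ from above at a point $x\in E$. If one did, convexity would put all subgradients over the $\rho$-ball around $x$ in a ball of radius $O(\rho)$. The integral of $f$ over the $\rho$-ball would then be $O(\rho^n)$. But for every $j$ we have $f\ge j$ near $x$.

*Capping the curvature.* For $M\ge1$, define $g_M$ by letting $g_M-\frac M2\|\cdot\|^2$ be the least concave majorant of $g-\frac M2\|\cdot\|^2$. Explicitly,

$$g_M(x)=\sup\Big\{\sum_i\lambda_i\big[g(x+y_i)-\tfrac M2\|y_i\|^2\big]\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iy_i=0\Big\},$$

where the sums are finite. Thus $g_M$ is convex and 1-Lipschitz, and $g\le g_M\le g+1/(2M)$. Being also semiconcave, it has a Lipschitz gradient, with $0\preceq\nabla^2g_M\preceq MI$ almost everywhere.

The open set $V_M=\{g_M>g\}$ contains $E$, since a quadratic touches $g_M$ from above at every point. At a point of $V_M$, the concave majorant can't have a negative-definite Hessian. If it did, its minimum with a slightly lowered tangent plane would be a smaller concave majorant. Hence $\nabla^2g_M$ has $M$ as an eigenvalue almost everywhere on $V_M$, and $\Delta g_M\ge M$ almost everywhere there.

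*Smoothing.* Take a locally finite smooth partition of unity $\psi_j$ on $V_M$, with compact supports. Let $\tilde g_M=\sum_j\psi_j\,(g_M*\kappa_j)$ on $V_M$ and $\tilde g_M=g_M$ elsewhere. Put $e_j=g_M*\kappa_j-g_M$. Choose the mollifiers $\kappa_j$ so narrow that, on $\operatorname{supp}\psi_j$, only values from $V_M$ enter the convolution, and that

$$\begin{gathered}\sum_j\big(|\psi_je_j|+\|\nabla(\psi_je_j)\|\big)\le\min\{1,\operatorname{dist}^2(\cdot,H\setminus V_M)\},\\ \sum_j\big(|e_j|\,\|\nabla^2\psi_j\|+2\|\nabla e_j\|\,\|\nabla\psi_j\|\big)\le1.\end{gathered}$$

On $V_M$ the function $\tilde g_M$ is smooth, and its Hessian is within 1 of $\sum_j\psi_j\,(\nabla^2g_M)*\kappa_j$. So $\nabla^2\tilde g_M\succeq-I$ and $\Delta\tilde g_M\ge M-n$ there. At $x\notin V_M$ we have $\nabla\tilde g_M(y)-\nabla g_M(y)=o(\|y-x\|)$.

Thus $\nabla\tilde g_M$ is calm everywhere and satisfies (4.1) with constant 1. On compact sets, $\tilde g_M$ and its gradient are bounded independently of $M$.

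*Localizing.* Take a locally finite smooth partition of unity $\chi_i$ on $U$, with compact supports. Let $C_i$ bound $|\tilde g_M|\,\|\nabla^2\chi_i\|+2\|\nabla\tilde g_M\|\,\|\nabla\chi_i\|$ for all $M$. Put

$$h=\sum_i\epsilon_i\chi_i\,\tilde g_{M_i}.$$

First choose $\epsilon_i>0$ so small that $\sum_i\epsilon_i(1+C_i)\le\delta$ and that, whatever the $M_i$ are,

$$|h|+\|\nabla h\|\le\min\{\eta,\ \delta,\ \delta\operatorname{dist}^2(\cdot,H\setminus U)\}\quad\text{on }U.$$

This gives (a). Calmness and (4.1) hold in $U$ by the product rule, and outside $U$ by the last estimate. That gives (b).

Then choose $M_i$ with $\epsilon_i(M_i-n)\ge L+n\delta$. The set

$$U'=U\setminus\bigcup_i\big(\operatorname{supp}\chi_i\setminus V_{M_i}\big)$$

is open by local finiteness, and it contains $E$. On it $h$ is smooth, and $\Delta h\ge\sum_i\chi_i\epsilon_i(M_i-n)-n\delta\ge L$. □

**Theorem 4.2** (exact realization of exceptional sets). *Let $E_1\subset S$ and $E_2\subset S^\perp$ be $G_\delta$ sets that are negligible in those subspaces (empty, for a zero subspace). There is a finite, differentiable, convex $\varphi$, with a unique solution pair for every $v$, such that*

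$$E(\varphi)=\{\,\omega+\zeta\mid\omega\in E_1\ \text{or}\ \zeta\in E_2\,\}.$$

*For every $v$ outside this set, PDA converges Q-linearly from every start. For every $v$ in it, R-linear convergence fails from almost every start.*

*In particular, when $S=H$ or $S=\{0\}$, a set is the exceptional set of some convex objective if and only if it is a negligible $G_\delta$ set.*

**Proof.** Suppose first that $S=H$, and write $E_1=\bigcap_mO_m$ with $O_m$ open. Starting from $p_0=\|\cdot\|^2$ and $U_0=H$, we construct functions $p_m\in\mathcal P$, decreasing open sets $U_m\supset E_1$, and continuous functions $\eta_m:U_m\to(0,\infty)$.

At stage $m$, apply Proposition 4.1 with

$$U=U_{m-1},\qquad \delta=2^{-m},\qquad L=2n^2m,\qquad\eta=2^{-m}\min\{1,\eta_1,\dots,\eta_{m-1}\},$$

obtaining $h_m$ and $U'$. Put $p_m=p_{m-1}+h_m$ and $U_m=U'\cap O_m$. Then $p_m$ belongs to $\mathcal P$ and is smooth on $U_m$. Since $p_{m-1}$ is convex, $\Delta p_m\ge2n^2m$ there, and so $\|\nabla^2p_m\|\ge2nm$.

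Apply Proposition 2.4 at each $\bar v\in U_m$ with $\rho=\frac12\min\{1,\operatorname{dist}(\bar v,H\setminus U_m)\}$. Write $U_m$ as a locally finite union of compact sets, and cover each by finitely many of the resulting $\eta$-balls centered in it. The corresponding $\rho$-balls form a locally finite family in $U_m$. There is therefore a continuous $\eta_m>0$ on $U_m$ such that

$$p'\in\mathcal P,\ \ \|\nabla p'-\nabla p_m\|\le\eta_m\text{ on }U_m\ \Longrightarrow\ \operatorname{vol}\mathcal L_m(p',v)\le\tfrac1m\ \text{ for all }v\in U_m.$$

The limit $p=p_0+\sum_mh_m$ satisfies this hypothesis for every $m$. By (2.4), R-linear convergence fails from almost every start when $v\in E_1$. Such $v$ are therefore exceptional.

If $v\notin E_1$, then $v\notin U_j$ for some $j$. Part (a) of Proposition 4.1 gives

$$\sum_{m>j}\|\nabla h_m(y)\|\le\|y-v\|\quad\text{for all }y.$$

The finitely many other terms of $\nabla p$ are calm at $v$ by part (b). So $v$ is regular.

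For general $S$, carry out this construction on $S$ and on $S^\perp$, getting convex functions $p^{(1)}$ and $p^{(2)}$. Take $p(\omega+\zeta)=p^{(1)}(\omega)-p^{(2)}(\zeta)$. Then $F(\omega+\zeta)=\nabla p^{(1)}(\omega)+\nabla p^{(2)}(\zeta)$, and (2.1) splits into two independent iterations of the kind just treated.

The final assertion follows by combining this with Proposition 2.2. □

A negligible $G_\delta$ set can be dense. So for every $S$ there is a convex objective for which the failure of linear convergence is typical among perturbations, in the sense of Baire category.

## 5 Trading dimension for speed

The remaining issue is how slow the exceptions can be. For a run of PDA on a solvable problem, let $N(\varepsilon)$ be the number of iterations with $r_k>\varepsilon$. The residuals are square-summable, so $N(\varepsilon)=O(\varepsilon^{-2})$ always. At regular perturbations, $N(\varepsilon)=O(\log(1/\varepsilon))$.

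The exponents in between are governed by codimension. There are earlier dimension estimates for the multivaluedness of monotone mappings, by Alberti and Ambrosio [1], and for the pointwise Hölder exponents of convex functions, by Buczolich and Seuret [4]. As in [1], we measure the graph through Minty's parameterization. The added ingredient is that the iterates must keep apart, so a slow run occupies a large piece of the graph.

**Theorem 5.1** (codimension bounds the complexity exponent). *Let $\varphi$ be closed, proper and convex, and let $0<\gamma<n$. Outside a set of perturbations of zero $(n-\gamma)$-dimensional Hausdorff measure, every run of PDA on a solvable $(\mathrm P_v)$ has $N(\varepsilon)=O(\varepsilon^{-\gamma})$. The constant may depend on $\varphi$, $v$ and the start.*

**Proof.** We first show that

$$\|u^j-u^k\|\ge r_k\quad\text{for }j<k.\tag{5.1}$$

Let $c$ be the average of $u^{j+1},\dots,u^k$, and let sums run over $j<i\le k$. Adding the monotonicity inequalities for all pairs of these points in (2.1) gives

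$$0\le2\sum_i\langle y^i-v,\,u^i-c\rangle=\|u^j-c\|^2-\|u^k-c\|^2-\sum_ir_i^2.$$

By convexity of the norm, $\|u^j-c\|+\|u^k-c\|\le\sum_ir_i$. Therefore

$$r_k\sum_ir_i\le\sum_ir_i^2\le\|u^j-u^k\|\sum_ir_i,$$

which proves (5.1).

The mapping $Y=(I+F)^{-1}$ is nonexpansive, and $Y(u^k+v)=y^{k+1}$. For each positive integer $q$, define a finite measure by

$$\pi_q(B)=\operatorname{vol}\{x\mid\|x\|\le q,\ Y(x)\in B\}.$$

Given a run, choose $q\ge1+\sup_k\|u^k+v\|$. Let $\rho\le1$. By (5.1), the balls of radius $\rho/4$ around the points $u^k+v$ with $\rho/2<r_k\le\rho$ are disjoint. Since $\|y^{k+1}-v\|\le r_k$, the mapping $Y$ carries them into the ball $B(v,2\rho)$. Hence

$$\#\{k\mid\rho/2<r_k\le\rho\}\le C_n\,\rho^{-n}\,\pi_q\big(B(v,2\rho)\big).\tag{5.2}$$

For a finite measure $\pi$ and $s>0$, the points where $\limsup_{\rho\downarrow0}\rho^{-s}\pi(B(v,\rho))=\infty$ form a set of zero $s$-dimensional Hausdorff measure [9, Proposition 4.9]. Exclude these sets for $s=n-\gamma$ and all $\pi_q$. The right side of (5.2) is then $O(\rho^{-\gamma})$, and summing over dyadic $\rho$ finishes the proof. □

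**Theorem 5.2** (sharpness for every nontrivial linkage). *Suppose $\{0\}\ne S\ne H$ and $0<\gamma<2$. For every closed proper convex $\varphi$, the solvable perturbations admitting a run with*

$$\limsup_{\varepsilon\downarrow0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\gamma\tag{5.3}$$

*form a set of Hausdorff dimension at most $n-\gamma$. For some finite, differentiable, convex $\varphi$, there is a set of dimension $n-\gamma$ on which (5.3) holds from almost every start.*

**Proof.** The upper bound follows from Theorem 5.1 applied to each $\gamma'\in(0,\gamma)$.

For the example, first let $S$ and $S^\perp$ be the axes of a plane with coordinates $(s,t)$. Put $\beta=1-\gamma/2$. For integers $n_j$ to be chosen, let $\rho_j=n_j^{-1/\beta}$, with $\rho_0=1$. Let $Q$ consist of the points of $[0,1]$ that lie within $\rho_j/2$ of $n_j^{-1}\mathbb Z$ for every $j$. If the $n_j$ increase fast enough, $Q$ has dimension $\beta$ [9, Example 4.7].

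Fix a smooth $\theta$ supported in $[-2,2]$ with $\theta(s)=s$ on $[-1,1]$. Require $4\rho_j<1/n_j$, and set

$$a_j(s)=\rho_j\sum_{i=0}^{n_j}\theta\Big(\frac{s-i/n_j}{\rho_j}\Big).$$

Define $c_j$ by $c_j''=(\sup|a_j|)\,|a_j''|$ and $c_j(0)=c_j'(0)=0$. Let

$$h_j(s,t)=W_j\big[a_j(s)a_j(t)+c_j(s)-c_j(t)\big],\qquad W_j=2^{-j}\rho_{j-1}\rho_j^{-\gamma/2}.$$

The choice of $c_j$ makes $h_j$ convex in $s$ and concave in $t$. Its gradient is uniformly $O(W_jn_j\rho_j)=O(2^{-j}\rho_{j-1})$. Hence $p=\frac12(s^2-t^2)+\sum_jh_j$ belongs to $\mathcal P$.

Let $\Lambda_j\ge1$ be a Lipschitz constant for $I+\sum_{i<j}R\nabla h_i$. This is known before $n_j$ is chosen. We can therefore take $n_j$ so large that $\Lambda_j+2^j/\rho_{j-1}\le\log(1/\rho_j)$. Then

$$W_j/\Lambda_j\to\infty,\qquad W_j^2/\Lambda_j=\rho_j^{-\gamma+o(1)}.$$

Fix $v\in Q\times Q$. On the $\rho_j/2$-ball around $v$, the Jacobian of $R\nabla h_j$ equals $W_j\Omega$, where $\Omega$ is a rotation by a right angle. The later terms contribute $O(\rho_j)$ to $F$. Thus

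$$F(y)-F(v)=W_j\,\Omega(y-v)+O(\Lambda_j\rho_j)\quad\text{for }\|y-v\|\le\rho_j/2.$$

Put $d_k=\|u^k-F(v)\|$. Whenever $\rho_j/32<r_k\le\rho_j/2$, this estimate and (2.1) give

$$\begin{gathered}d_k=(1+o(1))\,W_jr_k,\\ d_{k-1}^2-d_k^2=r_k^2+2\langle y^k-v,\,F(y^k)-F(v)\rangle=O(\Lambda_j\rho_j^2).\end{gathered}$$

For any start other than $F(v)$, Proposition 2.3 gives $r_{k+1}\ge r_k/2>0$. So for large $j$, the first residual in the indicated range is at least $\rho_j/4$, and the last is at most $\rho_j/16$. Between them, $d_k^2$ falls by at least a fixed positive multiple of $W_j^2\rho_j^2$. This takes at least a fixed positive multiple of $W_j^2/\Lambda_j$ iterations. Hence $N(\rho_j/32)\ge\rho_j^{-\gamma+o(1)}$, which is (5.3).

For $n>2$, use this example in a plane spanned by one vector of $S$ and one of $S^\perp$, and add $\frac12\langle v',Rv'\rangle$ on its orthogonal complement. The iteration splits, and its residual is at least the planar one. So (5.3) holds from almost every start on $Q\times Q\times\mathbb R^{n-2}$. This set has dimension at least $2\beta+n-2=n-\gamma$ by the product inequality [9, Chapter 7], and no more by the upper bound. □

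Two matters are left open. When $\{0\}\ne S\ne H$, Theorem 3.3 shows that an exceptional set can carry any given singular measure, but not that it can contain any given negligible set. The random walk in Proposition 3.2 leaves a small part untreated at each stage, and a pointwise substitute would be needed to characterize exceptional sets for those linkages. Also, the proof of Theorem 5.1 uses exact steps and a fixed metric through (5.1). Whether its conclusion survives the variable metrics and stopping criteria of [18] is not settled here.
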